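# TOO MANY SIMULATIONS: SHARP MONTE CARLO THRESHOLDS FOR SIMEX BANDWIDTH CHOICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIMEX bandwidth selector of Delaigle and Hall minimizes averages of $B$ simulated cross-validation criteria. Its theory assumes that $B$ grows at most polynomially with the sample size $n$. We determine how large $B$ can be when the regression estimator is used without a ridge and the bandwidth is sought between two powers of $n$.

Suppose the errors are ordinary smooth of order $\alpha$ and have a positive density, the weight is compactly supported, and standard regularity conditions hold. Among sequences $B$ that do not exhaust the search range, each simulated bandwidth is asymptotically optimal for its own regression problem if and only if $\log B\le\{c+o(1)\}\,n^{4/(2\alpha+5)}$, for an explicit $c$. Beyond this threshold the bandwidth does not depend, to first order, on the regression curve. With probability tending to 1, the criterion corresponding to $B=\infty$ is infinite throughout the search range.

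For weights of unbounded support, polynomial $B$ can already be too large. We treat a normal design with Laplace errors, a standard kernel, an exponential weight and $B=n^\beta$. There we obtain the exact exponent of the selected bandwidth for every $\beta>0$. For large $\beta$ the bandwidth is $n^{-1/12+o_p(1)}$, whereas the optimal order is $n^{-1/9}$.

## 1. METHODOLOGY

**1.1. Model.** We observe $\mathcal D=\{(W_1,Y_1),\ldots,(W_n,Y_n)\}$, where
$$Y_i=g(X_i)+V_i,\qquad W_i=X_i+U_i. \tag{1.1}$$
The variables $X_i$, $U_i$ and $V_i$ are mutually independent copies of $X$, $U$ and $V$. The density $f_U$ is known, and $E(V)=0$.

SIMEX (Cook and Stefanski, 1994) adds further independent copies $U_i^*$ and $U_i^{**}$ of $U$. Write
$$W_i^{(0)}=X_i,\quad W_i^{(1)}=W_i,\quad W_i^{(2)}=W_i+U_i^*,\quad W_i^{(3)}=W_i+U_i^*+U_i^{**}.$$
Let $f_j$ be the density of $W^{(j)}$, and put $g_j(x)=E(Y\mid W^{(j)}=x)$.

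**1.2. Estimator.** Given a kernel $K$ with Fourier transform $K^{\rm Ft}$, and a bandwidth $h$, put
$$K_U(u)=\frac1{2\pi}\int e^{-itu}\,\frac{K^{\rm Ft}(t)}{f_U^{\rm Ft}(t/h)}\,dt .$$
The estimator of Fan and Truong (1993), applied to $g_j$ with the $i$th observation left out, is
$$\hat g_{j,-i}(x)=\frac{\sum_{k\ne i}Y_k\,K_U\{(x-W_k^{(j+1)})/h\}}{\sum_{k\ne i}K_U\{(x-W_k^{(j+1)})/h\}}. \tag{1.2}$$

**1.3. Cross-validation criteria.** The extra errors are simulated $B$ times, independently. For $j=1,2$ and a weight $p\ge0$, let
$$\mathrm{CV}_{jb}(h)=\frac1n\sum_{i=1}^n\big\{Y_i-\hat g_{j,-i}(W_i^{(j)})\big\}^2p(W_i^{(j)}),\qquad \mathrm{CV}_j=\frac1B\sum_{b=1}^B\mathrm{CV}_{jb}, \tag{1.3}$$
where $\mathrm{CV}_{jb}$ uses the $b$th simulation. A term with positive weight and zero denominator is read as $+\infty$. Let $\hat h_j$ minimize $\mathrm{CV}_j$, to within $n^{-1}$, over
$$\mathcal H=\big[n^{-(1-\epsilon)/(2\alpha+1)},\,n^{-\epsilon}\big],\qquad 0<\epsilon<1/(2\alpha+5), \tag{1.4}$$
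where $\alpha$ is the order of decay of $f_U^{\rm Ft}$. The selector of Delaigle and Hall (2008a) is $\tilde h=\hat h_1^2/\hat h_2$.

**1.4. The number of simulations.** The average at (1.3) is meant to approximate $E(\mathrm{CV}_{j1}\mid\mathcal D)$, and the usual advice is that $B$ should not be too small (e.g. Huang and Zhou, 2017). Delaigle and Hall (2008b, Theorem 3.2) justify the method when $p$ has compact support and $B=O(n^C)$. They impose the latter condition to exclude rare simulations with small denominators, and they mention ridging as an alternative.

Later work supplies other selectors (Dong, Otsu and Taylor, 2023). We know of no result that shows an upper bound on $B$ to be necessary, or that describes the selector when the bound is exceeded. We answer both questions for the unridged estimator (1.2).

Two ingredients have precedents. Seifert and Gasser (1996) showed that smoothers with random denominators can have infinite variance. Sums of exponentially many terms are known to have more than one critical growth rate; see Ben Arous, Bogachev and Molchanov (2005).

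## 2. OVERVIEW OF THEORETICAL PROPERTIES

**2.1. Mean squared error formulae.** Let $\kappa_2=\int x^2K(x)\,dx$, $\lambda_0=\lim_{h\to0}h^{2\alpha}\int K_U^2$ and $q_j=g_j''+2f_j'g_j'/f_j$. Apart from a term that is free of $h$, the target of $\mathrm{CV}_j$ is
$$M_j(h)=\frac{A_j\lambda_0}{nh^{2\alpha+1}}+D_jh^4, \tag{2.1}$$
where
$$A_j=\int\frac{f_{j+1}(x)}{f_j(x)}\,E\big[\{Y-g_j(x)\}^2\,\big|\,W^{(j+1)}=x\big]\,p(x)\,dx,\qquad D_j=\tfrac14\kappa_2^2\int f_jq_j^2\,p .$$
Its minimizer is
$$h_j=\big\{(2\alpha+1)A_j\lambda_0/(4D_jn)\big\}^{1/(2\alpha+5)}. \tag{2.2}$$

Delaigle and Hall (2008b) have $(\operatorname{var}V)\int p$ in place of $A_j$. The two constants agree when $U=0$, but not in general. We therefore derive the expansion of $\mathrm{CV}_j$ afresh.

**2.2. Two thresholds.** This section and the next give informal explanations; the proofs are in the appendix.

Suppose $p$ has compact support $\mathcal S_p$. The ratio of squared mean to variance of the denominator at (1.2), minimized over $\mathcal S_p$, is asymptotic to
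$$N_j(h)=\frac{nh^{2\alpha+1}}{\lambda_0}\,\min_{x\in\mathcal S_p}\frac{f_j(x)^2}{f_{j+1}(x)}. \tag{2.3}$$
Since $K_U$ takes both signs, the denominator falls within $\eta$ of zero with probability roughly $\eta\,e^{-N_j/2}$.

Once $B$ exceeds $e^{N_j/2}$, some denominator changes sign as $h$ varies, and $\mathrm{CV}_j$ acquires poles. At first the poles are too narrow to move the minimizer. At a given $h$ the smallest denominator is about $e^{N_j/2}/B$, and it contributes about $Be^{-N_j}$ to the average. Hence the minimizer is displaced only when $B$ exceeds $e^{N_j}$.

**2.3. Weights of unbounded support.** Take Laplace errors, a normal design, $K^{\rm Ft}(t)=(1-t^2)_+^3$ and $p(x)=e^{-\gamma|x|}$. This weight is integrable and vanishes at infinity, as Delaigle and Hall (2008b, section 1.3) require when they define the method. Put
$$\tau(h)=(nh^5)^{-1}+hn^{-1/2},\qquad R(h)=nB\,\tau(h)^{2+\gamma}. \tag{2.4}$$

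Noise dominates the denominator at points where $e^{-|x|}$ is below $\tau$. The first part of $\tau$ is due to observations near $x$. The second is due to observations in the center of the design, which act through the tails of the kernel.

About $nB\tau$ squared residuals come from such points, and each has a distribution with tail index $\frac12$. Their sum is thus of size $(nB\tau)^2$, and they contribute $R(h)$ to the criterion. If $B$ is large the selector in effect minimizes $\tau$, and this leads to the order $n^{-1/12}$.

## 3. MAIN THEOREMS

We assume the following in Theorems 3.1 and 3.2.

**(3.1)** $K$ is symmetric, $\int(1+x^2)|K|<\infty$, $\int K=1$, $\kappa_2\ne0$, and $K^{\rm Ft}$ has compact support.

**(3.2)** $f_U$ is strictly positive, bounded and uniformly continuous; $f_U^{\rm Ft}$ has no real zeros; and, for some $\alpha>0$, $t^\alpha f_U^{\rm Ft}(t)$ has a finite nonzero limit as $t\to+\infty$.

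**(3.3)** $f_0$, $g$ and their first two derivatives are bounded and continuous; $\operatorname{var}V>0$; and all moments of $V$ are finite.

**(3.4)** $p$ is bounded, vanishes outside a compact interval $\mathcal S_p$, and has positive integral over each nondegenerate subinterval of $\mathcal S_p$; and $D_1,D_2>0$.

The Laplace distribution and its convolution powers satisfy (3.2). We write "whp" for "with probability tending to 1".

**Theorem 3.1.** *Assume (3.1)–(3.4), and let $j=1$ or $2$. Let $h=h(n)$ be nonrandom, with $[h,2h]\subseteq\mathcal H$, and suppose $\log B/N_j(h)\to\ell\in[0,\infty]$. There is a variable $T=O_p(1)$, not depending on the bandwidth, such that the following hold.*

*(a) If $\ell<\frac12$ then, uniformly in $h'\in\mathcal H$ with $h'\ge h$,*
$$\mathrm{CV}_j(h')=T+\{1+o_p(1)\}\,M_j(h'). \tag{3.5}$$

*(b) If $\ell>\frac12$ then, whp, $\mathrm{CV}_j$ is unbounded on $[h,2h]$.*

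*(c) If $\ell<1$ then (3.5) holds at $h'=h$.*

*(d) If $\ell>1$ then, for some $a>0$, whp $\mathrm{CV}_j(h')\ge B^a$ for all $h'\in\mathcal H$ with $h'\le h$.*

*(e) Whp, $E\{\mathrm{CV}_{j1}(h')\mid\mathcal D\}=\infty$ for every $h'\in\mathcal H$.*

By (e), the function that the simulations are meant to approximate is identically infinite. The next theorem describes the bandwidth that they select. Define $\bar h_j$ by $N_j(\bar h_j)=\log B$, so that $\bar h_j$ is a constant multiple of $(n^{-1}\log B)^{1/(2\alpha+1)}$.

**Theorem 3.2.** *Assume (3.1)–(3.4), and let $B\ge1$ satisfy $\log B=o(n^{1-(2\alpha+1)\epsilon})$. Then, for $j=1,2$,*
$$\hat h_j\big/\max(h_j,\bar h_j)\to1\quad\text{in probability}. \tag{3.6}$$
*In particular, $\hat h_j/h_j\to1$ in probability if and only if $\limsup\,\log B/N_j(h_j)\le1$.*

The condition on $B$ says only that $\bar h_j$ is of smaller order than the upper end of $\mathcal H$. By (2.2) and (2.3), the threshold $N_j(h_j)$ is an explicit multiple of $n^{4/(2\alpha+5)}$. If $\log B$ is of larger order than this, then $\tilde h$ has order $(n^{-1}\log B)^{1/(2\alpha+1)}$ and the optimal rate is lost. Note that $\bar h_j$ involves neither $g$ nor the distribution of $V$.

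The failure is caused by averaging the criteria. The median of the $B$ separate minimizers of the $\mathrm{CV}_{jb}$ is asymptotic to $h_j$ for every sequence $B$. This follows from (3.6) with $B=1$ and Markov's inequality.

Finally we consider the following example.

**(3.7)** $X$ and $V$ are centered normal with positive variances; $f_U(u)=\frac12e^{-|u|}$; $g$ is nonconstant, and $g$ and each of its derivatives are bounded; $K^{\rm Ft}(t)=(1-t^2)_+^3$; $p(x)=e^{-\gamma|x|}$ and $B=\lceil n^\beta\rceil$, where $\beta,\gamma>0$; and in (1.4), $\alpha=2$ and $\epsilon<\frac1{12}$.

**Theorem 3.3.** *If (3.7) holds then each of $\hat h_1$, $\hat h_2$ and $\tilde h$ equals $n^{-\rho+o_p(1)}$, where*
$$\rho=\operatorname{median}\Big(\frac1{12},\ \frac{1+\gamma-\beta}{14+5\gamma},\ \frac19\Big). \tag{3.8}$$
*In probability, $\hat h_j/h_j\to1$ if $\beta<(4\gamma-5)/9$, and $\hat h_j/h_j\to\infty$ if $\beta>(4\gamma-5)/9$.*

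Thus every exponential weight is defeated by some polynomial $B$. For instance, if $p(x)=e^{-|x|}$ and $B=\lceil n^{1/2}\rceil$ then $\tilde h=n^{-1/12+o_p(1)}$. At points where $q_0\ne0$, the squared asymptotic bias at this bandwidth is $n^{-1/3+o_p(1)}$. The attainable asymptotic mean squared error is of order $n^{-4/9}$.

## APPENDIX – DERIVATIONS OF THE RESULTS

### A.1. Preliminaries

Fix $j$, and write $M=M_j$, $N=N_j$, $Z_i=W_i^{(j)}$ and $Z_i'=W_i^{(j+1)}$. We call (3.1)–(3.4) the *compact case* and (3.7) the *Laplace case*. The latter also satisfies (3.1)–(3.3).

The symbols $c$ and $C$ denote positive constants, and $\Lambda$ denotes a power of $\log n$. All three may change between appearances. Inequalities are asserted for large $n$.

The event $\max|Y_i|\le n$ has probability $1-O(n^{-C})$ for every $C$. On it, all our kernel sums have Lipschitz constants $O(n^C)$ in $x$ and $h$. A *lattice argument*, as in Delaigle and Hall (2008b), is a union bound over a polynomially fine grid, extended to the continuum by this property.

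Put $K_h=h^{-1}K(\cdot/h)$, $k_h=h^{-1}K_U(\cdot/h)$ and $L_h=h^\alpha K_U$. Then
$$E\{k_h(x-Z')\mid Z,Y\}=K_h(x-Z).$$
We have $|h^\alpha/f_U^{\rm Ft}(t/h)|\le C(h+|t|)^\alpha$. By dominated convergence, $L_h$ tends to a function $L$ in $L^2$, and also uniformly together with each derivative. The limit is real, analytic and nonconstant, $L'$ vanishes at infinity, and $\int L^2=\lambda_0$. Also,
$$\sup|k_h|\le Ch^{-\alpha-1},\qquad \int k_h^2\le Ch^{-2\alpha-1},\qquad \sup|k_h^{\rm Ft}|\le Ch^{-\alpha}. \tag{A.1}$$
A dot denotes the operator $h\,\partial/\partial h$. Passing from $k_h$ to $\dot k_h$ replaces $K^{\rm Ft}(t)$ by $t\,(K^{\rm Ft})'(t)$, so (A.1) holds for $\dot k_h$ too.

We need four further facts in the Laplace case.

First, $ce^{-|x|}\le f_l(x)\le C(1+x^2)e^{-|x|}$ for $l=1,2,3$. The upper bound also holds for the absolute values of $f_lg_l$ and of each derivative of $f_l$ and $f_lg_l$.

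Second, if $\psi=f_j$ or $f_jg_j$ then $\psi^{\rm Ft}$ decreases faster than any power. Hence, uniformly and for every $C$,
$$K_h*\psi=(1+h^2d^2/dx^2)^3\psi+O(n^{-C}), \tag{A.2}$$
and this relation may be differentiated in $h$.

Third, integration by parts gives
$$L_h(u)=\operatorname{Re}\{e^{iu}P_h(1/u)\},\qquad P_h(z)=48\pi^{-1}(1+h^2)z^4+\text{higher powers}, \tag{A.3}$$
where $P_h$ is a polynomial of fixed degree with bounded coefficients. Thus $|L_h(u)|\le C(1+|u|)^{-4}$. Splitting the next integral at $|x-y|=1$, we obtain
$$\int L_h^2\Big(\frac{x-y}h\Big)(1+y^2)e^{-|y|}\,dy\le C(1+x^2)\big(he^{-|x|}+h^8\big). \tag{A.4}$$
The same bound holds with $K$ in place of $L_h$. The kernel corresponding to $\dot k_h$ is $O(|u|^{-3})$, and for it (A.4) holds with $h^6$ in place of $h^8$.

Fourth, $D_j>0$. Otherwise $(f_j^2g_j')'\equiv0$, and since $g_j$ is bounded it must be constant. As $f_U^{\rm Ft}$ has no zeros, $g$ would then be constant.

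The first lemma is a standard stability bound for leave-one-out sums; compare Bayle et al. (2020).

**Lemma A.1.** *Given i.i.d. observations, let $F_i$ be a fixed function of the $i$th observation and, symmetrically, of the others. Suppose it has mean zero given the others. Let $F_1^{(2)}$ not involve observation 2, and have mean zero given all observations but the first. Then*
$$E\Big(n^{-1}\sum_iF_i\Big)^2\le n^{-1}EF_1^2+E\big(F_1-F_1^{(2)}\big)^2.$$

*Proof.* Define $F_2^{(1)}$ by symmetry. Conditioning shows that $F_1^{(2)}F_2$, $F_1F_2^{(1)}$ and $F_1^{(2)}F_2^{(1)}$ have mean zero. So $E(F_1F_2)=E\{(F_1-F_1^{(2)})(F_2-F_2^{(1)})\}$. Now use the Cauchy–Schwarz inequality. ∎

Say that a random vector $\zeta$ in $\mathbb R^d$, $d\le2$, has *spread* $m$ if
$$|Ee^{it\cdot\zeta}|\le\exp\{-m\min(|t|^2,1)\}\quad\text{for all }t.$$

**Lemma A.2.** *(a) If $\zeta$ has spread $m$, then a coordinate rectangle with sides $\eta_1,\ldots,\eta_d$ has probability at most $C(m^{-d/2}\prod\eta_l+e^{-m})$.*

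*(b) Let $\zeta$ be a sum of at most $n$ independent, uniformly bounded real variables, with mean $\mu$, variance $\sigma^2$ and spread $m\ge n^c$. Then $\sigma^2\ge2m$, and $P(|\zeta-z|\le\eta)\ge c\eta/\sigma$ for $|z-\mu|\le\sigma$ and $n^{-C}\le\eta\le1$.*

*(c) Let $u_k$ be independent real variables and $\psi_k$ smooth real functions. Call an interval, of a fixed length, a window for $k$ if on that interval $u_k$ has density at least $\pi_0$ and $s'\le|\psi_k'|\le Cs'$ for some $s'\ge s_0$. Suppose there are $w$ windows in all, those for the same $k$ being disjoint. Then*
$$\Big|E\exp\Big\{i\sum_k\psi_k(u_k)\Big\}\Big|\le\exp\{-cw\pi_0\min(s_0^2,1)\}.$$

*Proof.* Let $\chi$ be the characteristic function of $\zeta$.

(a) Esseen's (1966) inequality bounds the probability by $C\prod\eta_l$ times the integral of $|\chi|$ over the rectangle $|t_l|\le1/\eta_l$. Split that integral at $|t|=1$.

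(b) Letting $t\to0$ gives $\sigma^2\ge2m$. Take a smooth $\phi$, supported in $[-1,1]$, with $0\le\phi\le1$ and $\int\phi>0$. Then
$$E\phi\Big(\frac{\zeta-z}\eta\Big)=\frac\eta{2\pi}\int\phi^{\rm Ft}(-\eta t)\,e^{-itz}\chi(t)\,dt .$$
The summands are bounded, so $|\chi(t)|\le e^{-\sigma^2t^2/4}$ on a fixed neighborhood of zero. The rest of the line contributes $O(e^{-cm})$. By the central limit theorem and dominated convergence, the neighborhood contributes $(\eta/\sigma)\,[\varphi\{(z-\mu)/\sigma\}\int\phi+o(1)]$, where $\varphi$ is the standard normal density.

(c) Each window gives the law of $\psi_k(u_k)$ a uniform component, with mass at least $c\pi_0$ and length at least $cs_0$. So each window lowers the trivial bound 1 on $|Ee^{i\psi_k(u_k)}|$ by $c\pi_0\min(s_0^2,1)$. Multiply over $k$. ∎

### A.2. An expansion valid for every $B$

*Step (I): The regular region.* Divide $\mathcal H$ into $O(\log n)$ blocks, with ratios of endpoints between 2 and 4.

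In the compact case put $\tau=(nh^{2\alpha+1})^{-1}$ and $\mathcal C_h=\mathcal S_p$. In the Laplace case define $\tau$ by (2.4), and put
$$\mathcal C_h=\{x:e^{-|x|}\ge n^\delta\tau(h')\},$$
where $h'$ is the left end of the block containing $h$, and $0<\delta<\min\{\beta,\gamma\epsilon/(1+\gamma)\}$.

In both cases $\tau\le2n^{-\epsilon}$ and $f_j\ge n^c\tau$ on $\mathcal C_h$. Also $\tau\le CM$; in the Laplace case this holds because $hn^{-1/2}\le(nh^5)^{-1}+h^7$.

Consider one simulation, without conditioning on $\mathcal D$. Define $z_i=(r_i,v_i)$ by
$$z_i(x)=\frac1{(n-1)f_j(x)}\sum_{k\ne i}\big(Y_k-g_j(x),\,1\big)\,k_h(x-Z_k')-(0,1).$$
Then $\hat g_{j,-i}-g_j=r_i/(1+v_i)$. For $x\in\mathcal C_h$ we have
$$|Ez_i|+|E\dot z_i|\le\Lambda h^2,\quad Ek_h^2(x-Z')\le\Lambda n\tau f_j(x),\quad E\dot k_h^2(x-Z')\le\Lambda h^{-2}n\tau f_j(x). \tag{A.5}$$
In the compact case these follow from Taylor expansion and (A.1). There $\Lambda$ can be taken constant and the factor $h^{-2}$ omitted. In the Laplace case they follow from (A.2) and (A.4), and $\Lambda$ can be replaced by $C(1+|x|)^C$.

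Since $\sup|k_h|\le Cn\tau$, Rosenthal's inequality gives, for each integer $q\ge1$,
$$E|z_i(x)|^{2q}\le C\big[\Lambda\{h^4+\tau/f_j(x)\}\big]^q. \tag{A.6}$$
Let $\mathcal E$ be the event that $|z_i(Z_i)|\le n^{-c}$ for all $i$ and $h$ such that $Z_i\in\mathcal C_h$. If $c$ is small, (A.6) and a lattice argument show that $P(\mathcal E)=1-O(n^{-C})$ for every $C$.

We control suprema over a block by the elementary inequality
$$\sup G^2\le C\int\big(G^2+|G\dot G|\big)\,\frac{dh}h. \tag{A.7}$$

*Step (II): The cross-product term.* Put $V_i'=Y_i-g_j(Z_i)$. Given $Z_i$, this has mean zero and bounded variance. Let $\Omega$ be a smooth, compactly supported function, equal to $r/(1+v)$ when $|(r,v)|\le\frac12$. Define
$$G_1(h)=\frac1n\sum_iV_i'\,\Omega\{z_i(Z_i)\}\,p(Z_i)\,I(Z_i\in\mathcal C_h).$$

Apply Lemma A.1, forming $F_1^{(2)}$ by deleting from $z_1$ the summand $\zeta$ that has index 2. By (A.5), $E|\zeta(x)|^2\le\Lambda\tau/\{nf_j(x)\}$. Since $\Omega$ is Lipschitz and $\Omega(0)=0$, we obtain $EG_1^2\le\Lambda M/n$.

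The deletion changes $h\,\partial\Omega(z_1)/\partial h$ by at most $C(|\dot\zeta|+|\zeta|\,|\dot z_1-\dot\zeta|)$, and the last two factors are independent given $Z_1$. So the lemma also gives $E\dot G_1^2\le\Lambda h^{-2}M/n$. By (A.7), on each block,
$$E\sup G_1^2\le\Lambda M/(nh)\le\Lambda h^{2\alpha}M^2 .$$
Therefore $E\sup_{\mathcal H}|G_1|/M\to0$.

*Step (III): The squared term.* Put
$$G_2(h)=\frac1n\sum_ir_i(Z_i)^2\,p(Z_i)\,I(Z_i\in\mathcal C_h).$$
Take first the compact case. Uniformly on $\mathcal S_p$, $Er_i=\frac12\kappa_2h^2q_j+o(h^2)$. Since $L_h^2\to L^2$ in $L^1$,
$$\operatorname{var}r_i(x)\sim\lambda_0\,\tau\,\frac{f_{j+1}(x)}{f_j(x)^2}\,E\big[\{Y-g_j(x)\}^2\mid Z'=x\big].$$
Hence $EG_2=\{1+o(1)\}M$ uniformly in $h$.

Lemma A.1, with the same deletion and with (A.6), shows that $G_2-n^{-1}\sum_i\int r_i^2f_jp$ has second moment $O(M^2/n)$.

Now write $r_1=Er_1+(n-1)^{-1}\sum_k\zeta_k$, where the $\zeta_k$ are i.i.d. centered elements of $L^2(f_jp)$. By (A.1), $E\|\zeta_k\|^4\le Ch^{-4\alpha-2}$, and their covariance operator has trace at most $Ch^{-2\alpha-1}$. Its norm is at most $Ch^{-2\alpha}$, by Parseval's identity, the boundedness of $f_{j+1}$ and the last part of (A.1). Treating separately the linear, off-diagonal and diagonal parts of $\|r_1\|^2$, as in Hall (1984), we find that
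$$\operatorname{var}\|r_1\|^2\le C\big(n^{-1}h^{4-2\alpha}+n^{-2}h^{-4\alpha-1}+n^{-3}h^{-4\alpha-2}\big)\le ChM^2 .$$

Thus $\operatorname{var}G_2\le ChM^2$. The same argument applied to $r_i\pm\dot r_i$ gives $\operatorname{var}\dot G_2\le ChM^2$. By (A.7), $E\sup_{\mathcal H}|G_2/M-1|\to0$.

In the Laplace case, this result applies to the weight $p(x)I(|x|\le a)$ for each large fixed $a$. The remaining part of $G_2$ is nonnegative, and by (A.5) its mean is at most $CM\int_{|x|>a}(1+|x|)^Cp(x)\,dx$. The integral tends to zero as $a\to\infty$.

*Step (IV): Averaging over simulations.* Let $T$ be the average of $V_i'^2p(Z_i)$ over all $nB$ pairs $(i,b)$. Then $T=O_p(1)$. Let $\Pi(h)\ge0$ be the contribution to $\mathrm{CV}_j(h)$ from those pairs for which $Z_i\notin\mathcal C_h$, or for which $\mathcal E$ fails in simulation $b$. For all other pairs,
$$\{Y_i-\hat g_{j,-i}(Z_i)\}^2=V_i'^2-2V_i'\,\Omega(z_i)+\{1+O(n^{-c})\}\,r_i^2 .$$

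The part of $T$ coming from $Z_i\notin\mathcal C_h$ is zero in the compact case. In the Laplace case its mean is at most $\Lambda(n^\delta\tau)^{1+\gamma}\le n^{-c}M$ on each block. By the Cauchy–Schwarz inequality, the simulations in which $\mathcal E$ fails contribute $O(n^{-C})$ in mean to $T$ and to the averages of $\sup|G_1|$ and $\sup G_2$.

All these errors have been bounded in mean, so the bounds survive averaging over any number of simulations. Hence, for every sequence $B$,
$$\mathrm{CV}_j(h)-T-\Pi(h)\ge\{1+o_p(1)\}\,M(h)\quad\text{uniformly in }h\in\mathcal H. \tag{A.8}$$
In the compact case, (A.8) holds uniformly with equality. In the Laplace case, it holds with equality along any nonrandom sequence of bandwidths.

### A.3. Proof of Theorem 3.1

*Step (I): Conditional moments.* Let $P^*$ and $E^*$ be conditional on $\mathcal D$. For given $i$, $x$ and $h$ put
$$u_k=(x-Z_k')/h,\qquad \xi_k=L_h(u_k),\qquad S=\sum_{k\ne i}\xi_k,\qquad Q=\sum_{k\ne i}Y_k\xi_k .$$
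Then $\hat g_{j,-i}(x)=Q/S$. Under $P^*$ the $\xi_k$ with $k\ne i$ are independent and bounded. They are also independent of $Z_i$, so bounds for fixed $x$ may be applied with $x=Z_i$.

We claim that whp, uniformly in $i$, $x\in\mathcal S_p$ and $h\in\mathcal H$,
$$\mu=E^*S\sim nh^{\alpha+1}f_j(x),\qquad \sigma^2=\operatorname{var}^*S\sim\lambda_0\,nh\,f_{j+1}(x). \tag{A.9}$$
The variables $h^{-\alpha}E^*\xi_k=E^*K\{(x-Z_k)/h\}$ are i.i.d. and bounded, with mean $h(K_h*f_j)(x)$ and second moment $O(h)$. Bernstein's inequality and a lattice argument give the first relation. They also give $\sum(E^*\xi_k)^2=o(nh)$. Next,
$$\sum_kE^*\xi_k^2=nh\int L_h(u)^2\bar f(x-hu)\,du,$$
where $\bar f$ is the average of the conditional densities of the $Z_k'$. The function $\bar f$ is bounded. By equicontinuity and the law of large numbers it converges to $f_{j+1}$ uniformly on compact sets. This proves (A.9).

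Consequently $\mu^2/\sigma^2\sim N(x,h)=nh^{2\alpha+1}f_j(x)^2/\{\lambda_0f_{j+1}(x)\}$. Note that $cn^\epsilon\le N(x,h)=o(nh)$.

*Step (II): Spread.* There are disjoint compact intervals $I_1$ and $I_2$ such that whp, for $l=1,2$, at least $cn$ indices have $|W_k|\le1$ and $Y_k\in I_l$. Call these indices *central*, of type $l$. For each $t\in\mathbb R^2$, on at least one of the two intervals we have $|t_1+t_2y|\ge c|t|$ throughout.

Fix a bounded interval $J$ on which $|L'|$ is bounded away from zero. If $k$ is central then $u_k$ has density at least $ch$ on $J$. Lemma A.2(c), with $\psi_k=(t_1+t_2Y_k)L_h$, now shows that
$$(S,Q)\text{ has spread }cnh\text{ under }P^*. \tag{A.10}$$

*Step (III): Exponential tilting.* We use Cramér's change of measure. Put $\Psi(\theta)=\log E^*e^{-\theta S}$ and $dP_\theta=e^{-\theta S-\Psi(\theta)}\,dP^*$.

If $\theta=O(h^\alpha)$, tilting multiplies the density of each $u_k$, and hence the variance of each $\xi_k$, by $1+o(1)$. So $\Psi''(\theta)\sim\sigma^2$, and (A.10) persists under $P_\theta$. For bounded $z$ we can therefore choose $\theta\sim\mu/\sigma^2=O(h^\alpha)$ such that $S$ has mean $z$ under $P_\theta$. For this choice, $\Psi(\theta)\sim-\frac12N(x,h)$.

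Apply Lemma A.2(a) and (b) under $P_\theta$, and Markov's inequality to $e^{-\theta S}$. For fixed $\delta,\eta_0>0$ and bounded $z$ we obtain
$$P^*(|S|\le\eta)\le(\eta+e^{-cnh})\,e^{-(1/2-\delta)N(x,h)},\qquad 0<\eta\le1, \tag{A.11}$$
$$P^*(S\le2)\le e^{-(1/2-\delta)N(x,h)},\qquad P^*(|S-z|\le\eta_0)\ge e^{-(1/2+\delta)N(x,h)}. \tag{A.12}$$
These bounds are unaffected by removing two more summands from $S$.

*Step (IV): Arbitrarily small denominators.* Choose central indices $k,l\ne i$ of different types. The pair $(\xi_k,\xi_l)$ has density at least $ch^2$ on a fixed square $[a_0-3\eta_0,a_0+3\eta_0]^2$. Put $S'=S-\xi_k-\xi_l$. Condition on the other summands, and suppose $|S'+2a_0|\le\eta_0$.

Then $(\xi_k,S)$ has density at least $ch^2$ on $[a_0-\eta_0,a_0+\eta_0]\times[-\eta_0,\eta_0]$. For fixed $S$, the variable $Q$ is an affine function of $\xi_k$, with slope $Y_k-Y_l$ bounded away from zero. So $|Q|\ge c$ on at least half of that range of $\xi_k$. Applying (A.12) to $S'$ gives
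$$P^*(|S|\le\eta,\ |Q|\ge c)\ge\eta\,e^{-(1/2+2\delta)N(x,h)},\qquad 0<\eta\le1 .$$

By (3.4) there is a set $\Gamma\subseteq\mathcal S_p$ of positive measure on which $p\ge c$ and $N(x,h)\le(1+\delta)N(h)$. Whp some index $i$ has $P^*(Z_i\in\Gamma)\ge c$. For $j=1$ take an index with $W_i\in\Gamma$, and for $j=2$ take any central index. With this $i$ and with $x=Z_i$, we have for every $\delta>0$,
$$P^*\{p(Z_i)\ge c,\ |S|\le\eta,\ |Q|\ge c\}\ge\eta\,e^{-(1/2+\delta)N(h)},\qquad 0<\eta\le1,\quad h\in\mathcal H. \tag{A.13}$$

*Step (V): Completion of the proof.* Whp, every squared residual with $|S|\ge1$ is at most $n^C$. The proportion of simulations in which $\mathcal E$ fails is $O_p(n^{-C'})$ for every $C'$. So the terms of $\Pi$ with $|S|\ge1$ are uniformly negligible.

*(a)* Sum the first bound at (A.12) over $i$, over $b$ and over a polynomially fine lattice of $h'\ge h$. Since $\ell<\frac12$, whp $S\ge1$ for all terms with positive weight and all $h'\ge h$. Equality in (A.8) now gives (3.5).

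*(b)* Fix $x\in\Gamma$. By (A.12), $S<0$ at bandwidth $h$ with probability at least $e^{-(1/2+\delta)N(x,h)}$. The probability that $S\le0$ at bandwidth $2h$ is of smaller order.

Next use (A.10) and Lemma A.2(a) on a lattice of mesh $\eta$. The probability that $S$ and $Q$ have a common zero in $[h,2h]$ is at most $C\eta^{-1}(n^C\eta^2+e^{-cnh})$. With $\eta=e^{-cnh/2}$ this too is of smaller order.

So in each simulation, with conditional probability at least $e^{-(1/2+3\delta)N(h)}$, a term with positive weight has $S=0\ne Q$ somewhere in $[h,2h]$. The simulations are independent under $P^*$, and $\ell>\frac12$. Hence whp this happens in at least one of them.

*(c)* Take $3\delta<1-\ell$ and $\eta=e^{-(1/2-2\delta)N(h)}$, with $\delta$ small. Note that $\eta\ge e^{-cnh}$. By (A.11), the probability that some term with positive weight has $|S|\le\eta$ is at most $2nBe^{-(1-3\delta)N(h)}$, which tends to zero. By (A.11) again,
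$$E^*\{S^{-2}I(\eta<|S|\le1)\}\le Ce^{-\delta N(h)}.$$
Since $|Q|\le n^C$, it follows that $\Pi(h)=o_p\{M(h)\}$.

*(d)* Choose $a,\delta>0$ so small that $(\frac12+\delta)N(h)\le(\frac12-2a)\log B$, and put $\eta=B^{-1/2-a}$. For each $h'\le h$, the event at (A.13) has probability at least $B^{a-1}$. It fails in every simulation with probability at most $\exp(-B^a)$.

So whp it occurs, in some simulation, at each point of a lattice of mesh $B^{-1}$. Here $B$ exceeds every power of $n$. By the Lipschitz bounds, at every $h'\le h$ some term then has $p(Z_i)\ge c$, $|S|\le2\eta$ and $|Q|\ge c/2$. That term alone contributes at least $c(nB)^{-1}\eta^{-2}\ge B^a$.

*(e)* By (A.13), for all sufficiently small $\eta$,
$$E^*\mathrm{CV}_{j1}(h')\ge c\,(n\eta)^{-1}e^{-(1/2+\delta)N(h')}.$$
Let $\eta\to0$ with $n$ fixed. ∎

### A.4. Proof of Theorem 3.2

Put $h^\circ=\max(h_j,\bar h_j)$, so that $h^\circ=o(n^{-\epsilon})$. By passing to subsequences we may assume that $\bar h_j/h_j$ converges in $[0,\infty]$. For $\delta>0$, Theorem 3.1(c) applies at $(1+\delta)h^\circ$. Combining this with (A.8), and noting that $n^{-1}=o(\min M)$, we get
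$$M(\hat h_j)\le\{1+o_p(1)\}\,M\{(1+\delta)h^\circ\}. \tag{A.14}$$

Suppose $\lim\bar h_j/h_j\le1$. Since $\delta$ is arbitrary, (A.14) gives $M(\hat h_j)/M(h_j)\to1$ in probability. By (2.1), $\hat h_j/h_j\to1$.

Suppose instead that the limit exceeds 1. Then (A.14) and (2.1) give $\hat h_j\le(1+2\delta)\bar h_j$ whp. The infimum of $\mathrm{CV}_j$ is $O_p(1)$, so Theorem 3.1(d), applied at $(1-\delta)\bar h_j$, gives $\hat h_j>(1-\delta)\bar h_j$ whp. ∎

### A.5. Proof of Theorem 3.3

We keep the definitions of $S$, $Q$, $\mu$, $\sigma$ and central indices from section A.3. The constant $\delta$ is now the one used to define $\mathcal C_h$. Since $B$ is polynomial, whp $\mathcal E$ holds in every simulation and all $nB$ values of $|Z_i|$ are at most $C\log n$. Points outside $\mathcal C_h$ have $|x|\ge c\log n$. We therefore work in the range $c\log n\le|x|\le C\log n$.

*Step (I): Moments in the tails.* Put $s^2=s(x)^2=n(he^{-|x|}+h^8)$. By (A.4), $nE\xi_k^2\le\Lambda s^2$.

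Whp $\max|W_k|\le2\log n$. Truncating at this level and using Markov's inequality, we find that whp $n^{-1}\sum(1+|W_k|)e^{|W_k|}\le\Lambda$. It follows that $\bar f(y)\le\Lambda(1+|y|)e^{-|y|}$, and so (A.4) also bounds $\sigma^2$.

The variables $E^*\xi_k$ are i.i.d. and bounded by $Ch^2$. They have mean $h^3(K_h*f_j)(x)$ and second moment at most $\Lambda h^4s^2/n$. By (A.2), Bernstein's inequality and a lattice argument, we have whp, uniformly,
$$\sigma\le\Lambda s,\qquad|\mu|\le\Lambda\{nh^3e^{-|x|}+h^2(s+1)\}. \tag{A.15}$$
Finally, $nh^5\tau^2\le2(\tau+h^7)$. This implies
$$nh^3e^{-|x|}\le2s\,\max(\theta,\theta^{1/2}),\qquad\text{where }\theta=e^{-|x|}/\tau. \tag{A.16}$$

*Step (II): Spread at one and at two points.* We prove two claims, which remain valid if a bounded number of summands is removed. The first is that
$$(S,Q)\text{ has spread }s^2/\Lambda. \tag{A.17}$$
The second is that if $0<d=|x'-x|\le1$, there are a bounded real number $w_0$ and a number $d'\in[d,1]$ such that
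$$\big(S(x),\ \{S(x')-w_0S(x)\}/d'\big)\text{ has spread }s^2/\Lambda. \tag{A.18}$$

By symmetry we may take $x>0$. For central $k$, the conditional density of $Z_k'$ is at least $ce^{-|y|}$. We construct two systems of windows, giving spreads $cnhe^{-x}$ and $nh^8/\Lambda$, and use whichever spread is larger. Put $\Delta=(x'-x)/h$. For (A.18) the relevant function is
$$\psi(u)=t_1L_h(u)+t_2\{L_h(u+\Delta)-w_0L_h(u)\}/d'.$$

*Windows near $x$ and $x'$.* Take $w_0=1$ and $d'=\min(|\Delta|,1)$. Then $|\psi'|+|\psi''|\le C|t|$. We show that $|\psi'|\ge c|t|$ at some point of $[0,1]\cup[-\Delta,1-\Delta]$.

If not, take limits along a sequence with $|t|=1$ and $h\to0$. According as $|\Delta|$ tends to zero, to a positive number or to infinity, we obtain on $[0,1]$ the identities
$$t_1L'\pm t_2L''=0,\qquad t_1L'+t_2\{L'(\cdot+\Delta)-L'\}/d'=0,\qquad (t_1-t_2)L'=t_2L'=0,$$
respectively. By analyticity they extend to the real line. Taking Fourier transforms shows in each case that $t=0$, which is a contradiction.

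So each central index has a window with $s_0=c|t|$ and $\pi_0=che^{-x}$. Lemma A.2(c) gives spread $cnhe^{-x}$.

*Windows in the center of the design.* Let $y=x-hu\in[0,1]$, and put
$$a(z)=h^{-4}P_h(h/z),\qquad w(y)=e^{i\Delta}a(x'-y)/a(x-y).$$
Take $w_0=\operatorname{Re}w(0)$ and $d'=d$. By (A.3),
$$\psi(u)=h^4\operatorname{Re}\{e^{iu}a(x-y)F(y)\},\qquad F(y)=t_1+t_2\{w(y)-w_0\}/d .$$
We have $|a(z)|\asymp z^{-4}$, $|a'|\le C|a|$ and $(\log a)''(z)\sim4z^{-2}$. Since $x\to\infty$, it follows that, uniformly on $[0,1]$,
$$F'(y)=-4t_2\operatorname{sgn}(\Delta)\,e^{i\Delta}x^{-2}\{1+o(1)\}.$$

If $|t_2|\ge|t_1|$, each value of $F$ on $[0,\frac13]$ differs from each value on $[\frac23,1]$ by at least $|t_2|x^{-2}$. If $|t_2|<|t_1|$, then $|\operatorname{Re}F|\ge\frac12|t_1|$. In either event, on one of those two intervals we have $|F|\ge c|t|x^{-2}$, and hence $|F'|\le C|F|$.

On that interval,
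$$\psi'(u)=h^4\big\{\operatorname{Re}(ie^{iu}aF)+O(h|aF|)\big\},$$
and $aF$ changes by a factor $1+O(h)$ over a period of $e^{iu}$. Each of at least $c/h$ periods thus contains a window, with $s_0=h^4|t|/\Lambda$ and $\pi_0=ch$. Lemma A.2(c) gives spread $nh^8/\Lambda$. This proves (A.18).

For (A.17) the relevant function is $(t_1+t_2Y_k)L_h$. Use the windows just constructed for multiples of $L_h$, and the central indices of a type for which $|t_1+t_2Y_k|\ge c|t|$.

*Step (III): Upper bound for $\Pi$.* Let $h$ be nonrandom, with $cn^{-1/9}\le h\le n^{-1/12}$. Then $s^2\ge cn^{1/9}$.

For $x\notin\mathcal C_h$, (A.2) and (A.16) give $|EQ|\le\Lambda n^\delta s$. By Rosenthal's inequality, whp $|Q|\le n^{2\delta}s$ in every term of $\Pi$.

By (A.17) and Lemma A.2(a), $P^*(|S|\le\eta s)\le\Lambda\eta+Ce^{-n^c}$. So, for a large $C$, whp every term has $|S|\ge n^{-C}s$. Moreover,
$$E^*\{s|S|^{-1}I(|S|\ge n^{-C}s)\}\le\Lambda .$$
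Summing over the pairs $(i,b)$ with $Z_i\notin\mathcal C_h$, and using Markov's inequality, we get
$$\Big(\sum p\,s^2/S^2\Big)^{1/2}\le\sum p^{1/2}s/|S|=O_p\big\{\Lambda\,nB\,(n^\delta\tau)^{1+\gamma/2}\big\}.$$
Over the same pairs, $(nB)^{-1}\sum Y_i^2\,p(Z_i)=o_p(M)$. Therefore
$$\Pi(h)=o_p\{M(h)\}+O_p\{n^{(7+\gamma)\delta}R(h)\}. \tag{A.19}$$

*Step (IV): Lower bound for $\Pi$.* Let $h$ belong to a polynomially fine lattice in $\mathcal H$. Put $\theta_0=(\log n)^{-C_0}$, define $x_0$ by $e^{-x_0}=\theta_0\tau$, and let $I=[x_0,x_0+1]$. The interval $I$ lies outside $\mathcal C_h$.

Write $s=s(x_0)$ and $\nu=n\tau$. Then $n^c\le s\le\nu$. Put
$$\eta=n^\delta s/(B\nu),$$
so that $n^{-C}\le\eta\le1$.

The powers of $\log n$ in (A.15) and (A.17) do not depend on $C_0$. By (A.15)–(A.17) we may therefore take $C_0$ so large that $|\mu|\le\sigma$ on $I$. Lemma A.2(b) then gives $P^*(|S|\le\eta)\ge\eta/(\Lambda s)$. Lemma A.2(a) gives $P^*(|S|\le\eta,\,|Q|\le n^{-\delta}s)\le\Lambda n^{-\delta}\eta/s$. Hence
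$$P^*(|S|\le\eta,\ |Q|>n^{-\delta}s)\ge\eta/(\Lambda s),\qquad x\in I. \tag{A.20}$$

For two indices $i\ne i'$, condition also on their simulated errors, and suppose $Z_i,Z_{i'}\in I$. By (A.18) and Lemma A.2(a), the probability that both leave-one-out denominators are at most $\eta$ in absolute value does not exceed
$$\min\Big(1,\ \frac{\Lambda\eta^2}{s^2\,|Z_i-Z_{i'}|}\Big). \tag{A.21}$$

We now select a set of indices. If $j=2$, select all central indices. Their $Z_i$ are independent under $P^*$, with densities of order $\theta_0\tau$ on $I$.

If $j=1$, divide $I$ into $\lfloor\theta_0\nu/\log^2n\rfloor$ equal cells. Each cell is empty with probability at most $\exp(-c\log^2n)$. So whp every cell, for every $h$ in the lattice, contains some $W_i$. Select one index from every second cell. These indices satisfy $\sum_{i\ne i'}|Z_i-Z_{i'}|^{-1}\le\Lambda\nu^2$.

In one simulation, let $\Xi$ count the selected indices for which $Z_i\in I$ and the event at (A.20) occurs. Recall that $\nu\eta/s=n^\delta/B$. For both values of $j$, (A.20) and (A.21) yield
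$$E^*\Xi\ge\frac{n^\delta}{\Lambda B},\qquad E^*\{\Xi(\Xi-1)\}\le\Lambda\Big(\frac{n^\delta}B\Big)^2 .$$
Since $\delta<\beta$, Bonferroni's inequality gives $P^*(\Xi\ge1)\ge n^\delta/(\Lambda B)$. The probability that $\Xi=0$ in every simulation is thus at most $\exp(-n^\delta/\Lambda)$.

If $\Xi\ge1$, some term has $p(Z_i)\ge\tau^\gamma/\Lambda$ and $|Q/S|\ge n^{-2\delta}B\nu$. The latter bound is of larger order than $\max|Y_i|$, which is at most $\log n$ whp. That term contributes at least $n^{-4\delta}R/\Lambda$ to $\Pi$. A lattice argument now shows that, whp,
$$\Pi(h)\ge n^{-5\delta}R(h)\quad\text{for all }h\in\mathcal H. \tag{A.22}$$

*Step (V): Minimization.* At $h=n^{-r}$ we have $M+R\asymp n^{\Phi(r)}$, where
$$\Phi(r)=\max\big\{-4r,\ \ 5r-1,\ \ 1+\beta+(2+\gamma)(5r-1),\ \ 1+\beta-(2+\gamma)(r+\tfrac12)\big\}.$$
This function is convex and piecewise linear, with no flat piece. It decreases for $r<\frac1{12}$ and increases for $r>\frac19$. Between those points it is the larger of its first and third entries, which cross at $r=(1+\gamma-\beta)/(14+5\gamma)$. Its unique minimizer is therefore $\rho$, given at (3.8).

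Bound $\mathrm{CV}_j-T$ from above at $n^{-\rho}$, using (A.19) and equality in (A.8). Bound it from below throughout $\mathcal H$, using (A.8) and (A.22). We find that, whp,
$$\Phi(-\log\hat h_j/\log n)\le\Phi(\rho)+(13+\gamma)\,\delta .$$
Since $\delta$ can be arbitrarily small, $\hat h_j=n^{-\rho+o_p(1)}$ for $j=1,2$. The same then holds for $\tilde h$.

If $\beta>(4\gamma-5)/9$ then $\rho<\frac19$, and so $\hat h_j/h_j\to\infty$. If $\beta<(4\gamma-5)/9$ then $R(h_j)\le n^{-c}M(h_j)$, and for small $\delta$, (A.19) gives $\Pi(h_j)=o_p\{M(h_j)\}$. By (A.8), $M(\hat h_j)/M(h_j)\to1$, and hence $\hat h_j/h_j\to1$ in probability. ∎
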